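# TwinSwap: Reducing Node-Differential Privacy to Edge-Differential Privacy without Paying for the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

General reductions from node-differential privacy (node-DP) to edge-DP bound the degrees of the input and then divide the privacy budget by that bound. We show that this division can be avoided when the task does not refer to node names. Our framework, TwinSwap, hides a node by exchanging it with one that has a similar neighborhood. If the nodes can be split into $c$ groups within which neighborhoods differ in at most $\kappa$ places, it deletes $\tilde O(c)$ nodes and runs any edge-DP mechanism with the budget divided by $\tilde O(\kappa+1)$. It takes polynomial time, needs to know neither the groups nor $\kappa$, and is node-DP on every graph. Up to logarithms, the divisor never exceeds the maximum degree, and it can be exponentially smaller. On $n$-node graphs of VC dimension $d$ it is $\tilde O(n/c^{1/d})$. We prove matching lower bounds in terms of the growth of neighborhood traces. They yield a dichotomy: a hereditary class admits a reduction whose divisor and added error are both $n^{1-\Omega(1)}$ exactly when its VC dimension is bounded. As an application, we obtain node-DP synthetic graphs with polynomially small cut error for dense graphs in every such class.

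## 1 Introduction

Differential privacy (DP) for graphs comes in two strengths. Edge-DP hides one relationship, and node-DP hides a person with all of their relationships. The second is usually the guarantee one wants, but far more mechanisms are known for the first.

Hu, Ding and Dong [1] proposed the N2E framework to carry these mechanisms over. N2E privately estimates the maximum degree $\deg(G)$, clips the graph, and calls an edge-DP mechanism with the budget divided by $\tilde O(\deg(G))$. The projections of Jain, Smith and Wagaman [2] and of Aden-Ali et al. [3] also lead to a divisor of the order of the retained degrees.

This divisor can consume all the utility. For example, edge-DP synthetic graphs preserve all cuts of an $n$-node, $m$-edge graph to within $\tilde O(\sqrt{mn/\varepsilon})$ [4]. Once $\varepsilon$ is divided by $\deg(G)$, the bound exceeds $m$ on every graph. The loss looks unavoidable, since removing a node does remove all of its edges.

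Many tasks, however, depend only on the shape of the graph. For these, a new node $v$ can take the place of an existing node $u$, which is discarded. Up to isomorphism, the graph then changes only where the neighborhoods of $u$ and $v$ differ. Turning this observation into a mechanism raises two challenges.

**Challenge 1. Arranging the exchange.** The mechanism does not know which node is new. Its deletions must leave room for an exchange at every node. Which nodes resemble each other is also private, and similarity is not transitive.

**Challenge 2. One node moves all the others.** Inserting $v$ alters the neighborhood of every node adjacent to it. It can therefore disturb similarities throughout the graph.

**Problem Statement.** *Can a general reduction from node-DP to edge-DP divide the budget by much less than the degree, and on which graphs?*

### 1.1 Our Results

Let $\operatorname{dist}(u,w)=|N(u)\triangle N(w)|$, where $N(u)$ is the neighborhood of $u$. The *spread* $\operatorname{spr}_c(G)$ is the least $\kappa$ for which the nodes can be partitioned into at most $c$ groups of $\operatorname{dist}$-diameter at most $\kappa$. We write $n$ for a public bound on the number of nodes, and $\tilde O$ hides powers of $\log(n/\delta)$.

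**Theorem 1.** *Let $0<\varepsilon\le1$, $0<\delta\le1/2$, and let $c\ge1$ be an integer. For any edge-DP mechanism $\mathcal M$, TwinSwap is $(\varepsilon,\delta)$-node-DP on all graphs. It calls $\mathcal M$ at most once and otherwise takes time $\tilde O(n(n+m))$. With probability at least $1-\delta/n$ it returns $\mathcal M(H;\varepsilon_e,\delta_e)$, where*

1. *$H$ is a relabeled copy of $G$ with $\tilde O(c/\varepsilon^2)$ nodes deleted, and*
2. *both $\varepsilon/\varepsilon_e$ and $\delta/\delta_e$ are $\tilde O(\operatorname{spr}_c(G)+1/\varepsilon^2)$.*

Place the $c-1$ nodes of highest degree in groups of their own, and all others in one group. This shows that $\operatorname{spr}_c(G)$ is at most twice the $c$-th largest degree. For constant $\varepsilon$ and label-free tasks, the case $c=1$ therefore recovers the guarantee of N2E up to logarithms.

The spread is often much smaller. A class has *growth exponent* $d$ if, in each of its graphs, the neighborhoods leave $O(t^d)$ distinct traces on any $t$ nodes. By the Sauer–Shelah lemma, this holds when the neighborhoods have VC dimension at most $d$. Interval graphs and unit-disk graphs have growth exponent 2.

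| Input | Divisor in [1–3] | Our divisor | Nodes deleted |
|---|---|---|---|
| Maximum degree $\Delta$ | $\tilde O(\Delta)$ | $\tilde O(\Delta)$ | $\tilde O(1)$ |
| Complement has maximum degree $\tau\ll n$ | $\Theta(n)$ | $\tilde O(\tau+1)$ | $\tilde O(1)$ |
| Grid proximity graph of degree $\Delta$, any $1\le t\le\Delta$ | $\tilde\Theta(\Delta)$ | $\tilde O(\sqrt{t\Delta})$ | $\tilde O(n/t)$ |
| Growth exponent $d$ | up to $\Theta(n)$ | $\tilde O(n/c^{1/d})$ | $\tilde O(c)$ |

*Table 1. The factor by which the budget is divided, for constant $\varepsilon$.*

Our second theorem identifies the classes on which such savings exist. It concerns *structural tasks*: the error ignores labels, and deleting a node before answering costs at most one unit.

**Theorem 2 (informal; see Section 5).** *For every integer $d\ge1$, the last row of Table 1 is optimal up to logarithms, even among inefficient mechanisms. A hereditary class admits a reduction for all structural tasks with divisor $n^{1-\Omega(1)}$ and added error $n^{1-\Omega(1)}$ if and only if its VC dimension is bounded.*

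## 2 Related Work

Projection onto bounded-degree graphs goes back to Blocki et al. [5] and Kasiviswanathan et al. [6]. Jain et al. [2] and Hu et al. [1] use it to reduce node-DP to edge-DP. The strongest general projection we know is that of Aden-Ali et al. [3]. It maps every graph to one of degree $\hat D\approx D+\log(1/\delta)/\varepsilon^2$, after which an edge-DP mechanism needs its budget divided by $\hat D$. As they do, we compare the distributions of the processed graphs. All of these methods keep node names and charge a node for each edge it retains.

For particular tasks, structure other than low degree has been exploited. Examples are density estimation with concentrated degrees [7] and graphon estimation [8, 9].

Hiding a record among interchangeable ones by randomizing their number is an established idea for tabular data. It underlies crowd-blending privacy [10], sampled $k$-anonymity [11] and the clone analysis of shuffling [12]. FriendlyCore [13] filters records by counting similar ones. In these settings the similarity of two records does not depend on a third, so Challenge 2 does not arise.

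We also borrow coordinate sampling from locality-sensitive hashing [14]. Lemma 4 is a variant of advanced composition [15], and Lemma 7 is Dudley's packing argument [16].

## 3 Preliminaries

### 3.1 Notation

Graphs are simple and undirected, with node set $V\subseteq[n]$ and $n\ge4$. The graph $G-S$ is obtained by deleting the nodes in $S$. A class $\mathcal C$ is *hereditary* if it is closed under relabeling and node deletion. Its graphs with $V\subseteq[n]$ form $\mathcal C_n$.

### 3.2 Differential Privacy

Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A mechanism is *node-DP* if its outputs on $G$ and $G-v$ are always close. It is *edge-DP* if its outputs are close on graphs that have the same nodes and differ in one edge.

We use post-processing, sequential composition, and the Laplace and Gaussian mechanisms [17]. We also use the following *chain rule*. If consecutive distributions in a sequence are $(\varepsilon_i,\delta_i)$-close and $\sum\varepsilon_i\le1$, then the first and last are $(\sum\varepsilon_i,\ e\sum\delta_i)$-close.

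The following notion lies between the two forms of privacy.

**Definition.** A mechanism is *$(B,\alpha,\gamma)$-robust* if:

1. its output distribution depends only on the isomorphism type of the input, and
2. its outputs are $(\alpha,\gamma)$-close on any two graphs that have the same nodes and differ in at most $B$ edges, all incident to one node.

### 3.3 Structural Tasks

A *structural task* is an error function $\operatorname{Err}(G,y)\ge0$ that is unchanged by relabeling $G$ and satisfies
$$\operatorname{Err}(G,y)\le\operatorname{Err}(G-v,y)+1 .$$
Every label-free query $Q$ with values in a normed space gives one:
$$\operatorname{Err}(G,y)=\min_{S\subseteq V}\bigl(|S|+\|Q(G-S)-y\|\bigr).\tag{1}$$
The error of a mechanism on $\mathcal C_n$ is its largest expected error over $G\in\mathcal C_n$.

## 4 Methodology

### 4.1 Strawman and Roadmap

A first attempt samples each node into a set $P$ with probability about $1/\kappa$. It then groups the nodes by their adjacency to $P$ and discards a random number from each group. A new node $v$ is absorbed by its own group, provided that $v\notin P$. If $v\in P$, every group may split, and this event is far more likely than $\delta$.

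We instead retain nodes one at a time, with a fresh sample $P$ for each decision (Section 4.2). One round of this process turns a mechanism that tolerates $B$ changed edges at a node into one that tolerates about $B^2$ (Section 4.3). After $\log\log n$ rounds the tolerance reaches $n$, and we obtain node-DP (Section 4.4).

### 4.2 The Trimming Mechanism

Fix budgets $\varepsilon_1\le1$ and $\delta_1\le1/2$, and set
$$r=\lceil\log_2\log_2n\rceil,\qquad a=\frac{\varepsilon_1}{2^{r+2}},\qquad \ell=\Bigl\lceil C_0\ln\frac n{\delta_1}\Bigr\rceil,$$
$$\eta=\frac{a^2}{600\ell^3},\qquad J=\Bigl\lceil\frac{4\ell}\eta\Bigr\rceil,\qquad \Lambda=\frac{10^4\ell^7}{a^2},\qquad \delta_*=\bigl(2\ell(n+1)+5\bigr)e^{-\ell}.$$
The absolute constant $C_0$ is large enough that
$$6^r\delta_*\le\delta_1/2\qquad\text{and}\qquad rne^{-\ell/2}+e^{-\ell}\le\delta_1/n .$$

Let $\varphi(k)=\min\{1,e^{\eta(k-J)}\}$. For integers $k\ge0$,
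$$\varphi(k)\le\varphi(k+1)\le e^\eta\varphi(k),\qquad k\bigl(\varphi(k+1)-\varphi(k)\bigr)\le\eta J\le4\ell+\eta.\tag{2}$$
Also, $\varphi(k)\le e^{-\ell}$ for $k\le J/2+1$.

> **Algorithm 1: $\operatorname{Trim}(G,B)$**, for $B\ge2\Lambda$
>
> 1. Set $s=3\ell^2/B$ and initialize the *pool* $X=V$.
> 2. Repeat $2n\ell$ times:
>    - Draw $u$ uniformly from $[2n]$. If $u\notin X$, this step does nothing.
>    - Draw $P\subseteq V$, including each node independently with probability $s$.
>    - Let the *cell* of $u$ be $C=\{w\in X:N(w)\cap P=N(u)\cap P\}$.
>    - With probability $\varphi(|C|)$, take $u$ out of the pool.
> 3. Return $G-X$.

Thus a node is retained when it leaves the pool, and this essentially requires many similar nodes to remain behind. Define the *rate* $q_u(X)=\mathbb E_P\,\varphi(|C|)$. In one step, $u\in X$ leaves with probability $q_u(X)/(2n)$.

**Lemma 3.** *Suppose $\operatorname{spr}_c(G)\le\kappa$ and $B\ge12\ell^2\kappa$. With probability at least $1-ne^{-\ell/2}$, Trim deletes at most $2Jc$ nodes.*

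*Proof.* Fix a group of diameter at most $\kappa$, and let $k$ be the number of its nodes in the pool. The sample $P$ separates two given members with probability at most $s\kappa\le1/4$. By Markov's inequality, a member's cell has size at least $k/2$ with probability at least $1/2$. So while $k\ge2J$, every member has rate at least $1/2$.

Each step therefore multiplies the expectation of $k\cdot\mathbf 1[k\ge2J]$ by at most $1-1/(4n)$. At the end, the expected sum of these quantities over all groups is at most $ne^{-\ell/2}$. Except with this probability, every group has fewer than $2J$ nodes left in the pool. ∎

### 4.3 Privacy of One Round

A *pool process* runs for $2n\ell$ steps. Given the history so far, a step removes pool node $u$ with probability $q_u/(2n)$ and otherwise removes nothing. The rates satisfy $q_u>0$ and $\sum_uq_u\le n$.

**Lemma 4.** *Suppose two pool processes start from the same pool, and after every history their rates satisfy*
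$$|\ln(q_u/q'_u)|\le\theta\ \text{ for all }u,\qquad\sum_u|q_u-q'_u|\le w .$$
*If $w\ge1$ and $\theta w\le a^2/(48\ell^2)$, then their final pools are $(a,e^{-\ell})$-close.*

*Proof.* Fix a history. Let $p,p'$ be the laws of the next outcome, and let $L=\ln(p/p')$. The total removal probabilities $x,x'$ are at most $1/2$, and their ratio lies between $e^{-\theta}$ and $e^\theta$. Hence
$$\Bigl|\ln\frac{1-x}{1-x'}\Bigr|\le2|x-x'|\le\theta .$$
So $|L|\le\theta\le1$ on every outcome. Since $\|p-p'\|_1\le w/n$,
$$\mathbb E_pL^2\le\theta\,\mathbb E_p|L|\le\theta e^\theta\|p-p'\|_1\le3\theta w/n .$$

We use $e^z\le1+z+z^2$ for $|z|\le1$. Applied to $\mathbb E_pe^{-L}=1$, it gives $\mathbb E_pL\le\mathbb E_pL^2$. Put $\lambda=2\ell/a$, so that $1\le\lambda\le1/\theta$. Then
$$\mathbb E_pe^{\lambda L}\le1+2\lambda^2\,\mathbb E_pL^2\le\exp(6\lambda^2\theta w/n).$$

Multiplying over all steps, the total log-likelihood ratio $L_{\rm tot}$ satisfies
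$$\mathbb E\,e^{\lambda L_{\rm tot}}\le\exp(12\ell\lambda^2\theta w)\le e^\ell .$$
Thus $\Pr[L_{\rm tot}>a]\le e^{\ell-\lambda a}=e^{-\ell}$. The same holds with the two processes exchanged. ∎

The next lemma is the core of the framework.

**Lemma 5.** *Let $\mathcal A$ be $(B,\alpha,\gamma)$-robust, with $B\ge2\Lambda$ and $2\alpha+3a\le1$. Then $G\mapsto\mathcal A(\operatorname{Trim}(G,B))$ is*
$$\bigl(B^2/\Lambda,\ 2\alpha+3a,\ 6\gamma+3\delta_*\bigr)\text{-robust}.$$
*If $B^2/\Lambda\ge n$, it is also $(2\alpha+3a,\ 6\gamma+3\delta_*)$-node-DP.*

*Proof.* Trim treats all labels alike, so isomorphism invariance is preserved.

Fix $v\in V$. The *reference process* is Algorithm 1 started from the pool $V\setminus\{v\}$, with cells still computed in $G$. Let $W_v(G)$ be the law of $\mathcal A(G-v-Y)$, where $Y$ is its final pool. Steps 1–3 connect $\mathcal A(\operatorname{Trim}(G,B))$ to $W_v(G)$. Step 4 changes the edges at $v$.

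**Step 1: Adding a token.** Run Algorithm 1 with a token on one pool node $x$, initially $x=v$. A step that draws the token holder is *bad* if either

- its cell $C$ contains a node at distance more than $\ell/s$ from $x$, or
- $|C|<J/2+1$ and the algorithm decides to take $x$ out of the pool.

The *token process* does nothing in bad steps and follows Algorithm 1 in all others. When $x$ leaves the pool, the token passes to a uniformly random other member of $C$.

Given that $x$ is drawn, the step is bad with probability at most
$$n(1-s)^{\ell/s}+e^{-\ell}\le(n+1)e^{-\ell}.$$
The token holder is drawn $\ell$ times in expectation. So the final pools of Algorithm 1 and of the token process are $(0,\ell(n+1)e^{-\ell})$-close.

**Step 2: Exchanging $v$ with the last holder.** Write the pool of the token process as $Y\cup\{x\}$ with $x\notin Y$. Note that $v\notin Y$ throughout.

The number of steps that draw the holder is binomial with mean $\ell$. By the Chernoff bound, it is at most $3\ell$ except with probability $e^{-\ell}$. Each handover moves the token a distance of at most $\ell/s$. In that case the last holder satisfies
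$$\operatorname{dist}(v,x)\le3\ell^2/s=B .$$

If $x=v$, the graphs $G-x-Y$ and $G-v-Y$ coincide. Otherwise, rename $v$ as $x$ in the first graph. It then differs from the second in at most $B$ edges, all at $x$. By robustness, $\mathcal A(G-x-Y)$ and $\mathcal A(G-v-Y)$ are $(\alpha,\gamma+e^{-\ell})$-close.

**Step 3: Removing the token.** The set $Y$ starts as $V\setminus\{v\}$. It loses a node $u$ when $u$ leaves the pool or when $u$ receives the token. Given $(Y,x)$, this happens at rate
$$q'_u=q_u(Y\cup\{x\})+g_u,$$
where $g_u$ is the rate of handovers to $u$.

A handover to $u$ requires that $u$ and $x$ share a cell $C$ with $|C|-1\ge J/2$. For a fixed $P$, it has probability at most $\varphi(|C|)/(|C|-1)$. Therefore
$$g_u\le\frac2J\,q_u(Y\cup\{x\}),\qquad\sum_ug_u\le1 .$$

For a fixed $P$, adding $x$ to $Y$ enlarges one cell by one node. By (2),
$$1\le\frac{q'_u}{q_u(Y)}\le e^\eta\Bigl(1+\frac2J\Bigr)\le e^{2\eta},\qquad\sum_u|q'_u-q_u(Y)|\le\eta J+1\le6\ell .$$
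Also $\sum_uq'_u\le|Y|+1\le n$.

Given only the history of $Y$, the rates are averages of the $q'_u$ over the conditional law of $x$. Averaging preserves all these bounds. Lemma 4 applies with $\theta=2\eta$ and $w=6\ell$, because $12\eta\ell=a^2/(50\ell^2)$. Hence $\mathcal A(G-v-Y)$ in the token process is $(a,e^{-\ell})$-close to $W_v(G)$.

**Step 4: Changing the edges at $v$.** Let $G'$ differ from $G$ in at most $B'=B^2/\Lambda$ edges at $v$. Fix a pool $Y\subseteq V\setminus\{v\}$, and split each rate according to whether $v\in P$:
$$q_u=(1-s)\,q_u^{\rm out}+s\,q_u^{\rm in}.$$
The term $q^{\rm out}_u$ is the same in both graphs. Adding $v$ to $P$ only refines cells, so $0\le q^{\rm in}_u\le q^{\rm out}_u$. The rates in $G$ and $G'$ are thus within a factor $1/(1-s)\le e^{2s}$.

Now fix $P\ni v$ and change the edges one at a time. Each change moves at most one pool node between cells. By (2), it changes the vector of $\varphi$-values by at most $1+2\eta J\le10\ell$ in $\ell_1$. So the rates differ by at most $10\ell sB'$ in total.

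Take $\theta=2s$ and $w=\max\{1,10\ell sB'\}$. Then
$$\theta w=\max\Bigl\{\frac{6\ell^2}B,\ \frac{180\ell^5}\Lambda\Bigr\}\le\frac{a^2}{48\ell^2}.$$
Since $G-v=G'-v$, Lemma 4 shows that $W_v(G)$ and $W_v(G')$ are $(a,e^{-\ell})$-close.

**Conclusion.** Apply Steps 1–3 to $G$, then Step 4, then Steps 1–3 in reverse to $G'$. The parameters of these seven links sum to $(2\alpha+3a,\ 2\gamma+\delta_*)$. The chain rule gives the robustness claim.

For node-DP, let $G'$ be $G$ with all edges at $v$ removed. Step 4 applies because $B'\ge n$. An isolated node in $P$ has no effect on cells, so $W_v(G')$ is exactly the law of $\mathcal A(\operatorname{Trim}(G-v,B))$. The first four links prove the claim. ∎

Step 4 explains the squaring. The node $v$ is sampled with probability $s$, and this factor enters both $\theta$ and $w$.

### 4.4 Combined Solution

We first assume that a value $\kappa\ge1$ is given.

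> **Algorithm 2: $\operatorname{Prepare}(G,\kappa)$**
>
> 1. Set $B_0=\max\{2\Lambda,12\ell^2\kappa\}$ and $B_{i+1}=B_i^2/\Lambda$.
> 2. For $i=r-1,\dots,0$, replace $G$ by $\operatorname{Trim}(G,B_i)$.
> 3. Relabel the remaining nodes $1,2,\dots$ in uniformly random order, and return this graph $H$.

The edge budgets associated with $\kappa$ are
$$\varepsilon_e=\frac a{B_0},\qquad\delta_e=\frac{\delta_1}{6^{r+1}B_0}.\tag{3}$$

**Lemma 6.** *If $\mathcal M$ is $(\varepsilon_e,\delta_e)$-edge-DP, then $\mathcal M(\operatorname{Prepare}(G,\kappa))$ is $(\varepsilon_1,\delta_1)$-node-DP. If $\operatorname{spr}_c(G)\le\kappa$, then at most $2Jrc$ nodes are deleted, except with probability $rne^{-\ell/2}$.*

*Proof.* Let $\mathcal A_0$ be random relabeling followed by $\mathcal M$. By the chain rule it is $(B_0,\alpha_0,\gamma_0)$-robust, with $\alpha_0=a$ and $\gamma_0=\delta_1/(2\cdot6^r)$.

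Define $\mathcal A_{i+1}(G)=\mathcal A_i(\operatorname{Trim}(G,B_i))$. By Lemma 5 and induction, $\mathcal A_i$ is $(B_i,\alpha_i,\gamma_i)$-robust for $i\le r$, where
$$\alpha_i+3a=2^{i+2}a\le\varepsilon_1,\qquad\gamma_i+\delta_*\le6^i(\gamma_0+\delta_*)\le\delta_1 .$$
Finally, $B_r=\Lambda(B_0/\Lambda)^{2^r}\ge2^{2^r}\ge n$. So the last application of Lemma 5 makes $\mathcal A_r$ node-DP.

Deleting nodes cannot increase the spread. Lemma 3 therefore applies in each of the $r$ rounds. ∎

Edge-DP mechanisms may use the number of nodes freely. We can thus choose $\kappa$ by checking how many nodes survive.

> **Algorithm 3: TwinSwap**
>
> 1. Set $k=\lceil\log_2n\rceil$, $\varepsilon_1=\varepsilon/(k+2)$, $\delta_1=\delta/(k+1)$ and $\rho=2Jrc+\ell/\varepsilon_1$.
> 2. Compute $\tilde N=|V|+\operatorname{Lap}(1/\varepsilon_1)$.
> 3. For $\kappa=1,2,4,\dots,2^k$, compute $H=\operatorname{Prepare}(G,\kappa)$. If $H$ has at least $\tilde N-\rho$ nodes, return $\mathcal M(H;\varepsilon_e,\delta_e)$ with the budgets (3).
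> 4. Return $\bot$.

*Proof of Theorem 1.* Fix $\tilde N$. The map that returns $\mathcal M(H;\varepsilon_e,\delta_e)$ when $H$ is large enough, and $\bot$ otherwise, is $(\varepsilon_e,\delta_e)$-edge-DP. By Lemma 6, each trial is $(\varepsilon_1,\delta_1)$-node-DP. Composing $\tilde N$ with the $k+1$ trials gives $(\varepsilon,\delta)$-node-DP.

Except with probability $e^{-\ell}$, the noise in $\tilde N$ has magnitude at most $\ell/\varepsilon_1$. Any accepted trial then deletes at most $2\rho=\tilde O(c/\varepsilon^2)$ nodes. Except with a further probability $rne^{-\ell/2}$, the first trial with $\kappa\ge\operatorname{spr}_c(G)$ is accepted if it is reached.

The algorithm therefore stops at some $\kappa\le\max\{1,2\operatorname{spr}_c(G)\}$, and (3) gives the stated budgets. The two failure probabilities sum to at most $\delta/n$. There are $\tilde O(n)$ trimming steps in all, and each takes time $O(n+m)$. ∎

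## 5 Optimality

In this section $\varepsilon$ is constant, and hidden constants may depend on the class and on $d$.

**Lemma 7.** *In a class with growth exponent $d$, $\operatorname{spr}_c(G)=O(n\log n/c^{1/d})$.*

*Proof.* Let $Ct^d$ bound the number of traces, and put $t=\lfloor(c/C)^{1/d}\rfloor$. The claim is trivial if $t=0$. Otherwise sample $t$ nodes with replacement, and group all nodes by their traces on the sample. There are at most $c$ groups. Two nodes at distance more than $2n\ln n/t$ share a group with probability below $n^{-2}$. So some sample separates all such pairs. ∎

Consider a structural task on a hereditary class with growth exponent $d$. By Lemmas 6 and 7, edge-DP error $\alpha$ at budgets divided by $\tilde O(n/c^{1/d})$ gives node-DP error $\alpha+\tilde O(c)$, for any $c\le n$. The next result matches this trade-off.

**Theorem 8.** *Fix an integer $d\ge1$. Let $b\ge1$ and $\kappa\ge\max\{4,b^{d-1}\}$ be integers, and put $c=b^d$. For some $n=\Theta(\kappa c^{1/d})$, there are a structural task and a family of bipartite graphs with growth exponent $d$ such that:*

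1. *For every $\varepsilon_e>0$, some $\varepsilon_e$-edge-DP mechanism has error $O(c/(\kappa\varepsilon_e))$ on all graphs.*
2. *Every $(\varepsilon,\delta)$-node-DP mechanism with $\delta\le1/2$ has error $\Omega(c/\log n)-O(1)$ on the family.*

*Both error bounds remain true if one or both sides of the bipartition are made cliques.*

Take $\varepsilon_e=(\log^2n)/\kappa$ and $c\ge\log^2n$. The edge-DP error is then $O(c/\log^2n)$, while the node-DP error is $\Omega(c/\log n)$. So no reduction has both divisor $\kappa/\log^2n$ and added error $o(c/\log n)$.

*Proof.* **The graphs.** One side consists of $d$ blocks. Each block has $b+1$ ordered segments of $\kappa$ nodes, for a total of $T=d(b+1)\kappa$ *block nodes*. The other side has two kinds of nodes.

- There are $4(d+1)T$ *anchors*. Block $i$ is completely joined to the first $4iT$ of them.
- There is a *point* for each $p\in[b]^d$. It is joined to the first $p_i$ segments of block $i$, for every $i$.

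For $x\in\{0,1\}^{[b]^d}$, the graph $G_x$ contains all block nodes, all anchors, and the points with $x_p=1$. Since $c\le T$, we may take $n=(4d+6)T$.

On any $t$ nodes, the points leave at most $(t+1)^d$ traces, the block nodes at most $d(t+1)$, and the anchors at most $d+1$. So the bipartite family has growth exponent $d$, with a constant depending only on $d$.

**The task.** Let $\psi_i$ equal 1 on $[4iT-T/2,\ 4iT+2T]$ and fall linearly to 0 over a further distance $T/2$ on each side. In any graph, give node $u$ the signature $\sigma(u)\in[0,n]^d$ defined by
$$\sigma_i(u)=\sum_{w\in N(u)}\psi_i(\deg w).$$
Changing one edge moves the signatures by at most $2+4dn/T=O(1)$ in total $\ell_1$ distance.

Each node distributes one unit of mass on the grid $(\kappa/8)\mathbb Z^d$ by multilinear interpolation at its signature. Let $Q(G)$ be the resulting histogram. It has $O(c)$ entries and $\ell_1$ edge sensitivity $O(1/\kappa)$. The task is (1) with the $\ell_1$ norm, and the Laplace mechanism proves item 1.

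**Decoding.** Let $y$ be any answer, let $E=\operatorname{Err}(G_x,y)$, and let $S$ attain the minimum in (1). We show that, given $y$, the vector $x$ can be described in $O((1+E)\log n)$ bits. If $|S|>T/2$, we list the at most $c\le2E$ points present. So assume $|S|\le T/2$.

In $G_x-S$, every node of block $i$ has degree in $[4iT-T/2,\ 4iT+2T]$. A node on the other side has degree at most $T$ if that side is independent. It has degree at least $4dT+5T/2$ if that side is a clique. In all cases, $\psi_i(\deg w)$ is the indicator of block $i$. Hence $S$ determines the signature $\sigma(p)$ that each point has if it is present.

Call a segment *damaged* if it loses more than $\kappa/2$ nodes. Call $p$ *safe* if segments $p_i$ and $p_i+1$ of block $i$ are undamaged for every $i$. The number of unsafe points is at most
$$(2|S|/\kappa)\cdot2b^{d-1}\le4|S| .$$

A safe point's signature is at $\ell_\infty$ distance at least $\kappa/2$ from that of every other point. An anchor or block node is adjacent to none, all, or all but one of the surviving nodes of block 1. So its signature is at distance at least $\kappa/2-1\ge\kappa/4$ from that of a safe point.

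For each safe $p$, consider the grid positions at $\ell_\infty$ distance less than $\kappa/8$ from $\sigma(p)$. These sets are disjoint. The mass of $Q(G_x-S)$ on the set for $p$ is 1 if $p$ is present in $G_x-S$, and 0 otherwise.

Guess $x_p$ by rounding the corresponding sum of entries of $y$ to 0 or 1, and guess 0 at unsafe points. The number of wrong guesses is at most
$$|S|+4|S|+2\|Q(G_x-S)-y\|_1\le5E .$$
Listing $S$ and the wrong guesses gives the required description.

**Entropy.** Draw $x$ uniformly, and let $y$ be the node-DP output on $G_x$. Writing $\mathsf H$ for entropy in bits, the description gives
$$\mathsf H(x\mid y)=O\bigl((1+\mathbb E\,E)\log n\bigr).$$

Flipping $x_p$ adds or removes one node. So any guess of $x_p$ from $y$ and the other bits $x_{-p}$ is wrong with probability at least $(1-\delta)/(1+e^\varepsilon)$. The binary entropy of $q$ is at least $2\min\{q,1-q\}$. Therefore
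$$\mathsf H(x\mid y)\ge\sum_p\mathsf H(x_p\mid y,x_{-p})\ge\frac{2c(1-\delta)}{1+e^\varepsilon}.$$
Comparing the two bounds proves item 2. ∎

Say that $\mathcal C$ admits a *polynomial saving* if the following holds for some $\theta\in(0,1)$, all large $n$ and every structural task. Error $\alpha$ on $\mathcal C_n$ under $n^{\theta-1}$-edge-DP implies error $O(\alpha+n^{1-\theta})$ under $(1,n^{-2})$-node-DP.

**Theorem 9.** *A hereditary class admits a polynomial saving if and only if its VC dimension is bounded.*

*Proof.* Suppose the VC dimension is at most $d\ge1$. Take $\theta=1/(d+3)$ and $c=\lceil n^{1-2\theta}\rceil$. Since $(1-2\theta)/d>\theta$, both the divisor $\tilde O(n/c^{1/d})$ and the added error $\tilde O(c)$ are $o(n^{1-\theta})$.

For the converse, we use a theorem of Bousquet et al. [18]: a hereditary class of unbounded VC dimension contains all bipartite graphs, all split graphs, or all co-bipartite graphs. They use closed neighborhoods. This changes the number of traces on $t$ nodes by at most $t$, so it does not affect whether the dimension is bounded.

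The class thus contains a version of the family in Theorem 8 for every $d$. Given $\theta$, choose $d\ge2/\theta$ and $\kappa=b^{d-1}$, and let $b\to\infty$. Then $c=\Theta(n)$. The edge-DP error at budget $n^{\theta-1}$ is $O(bn^{1-\theta})=O(n^{1-\theta/2})$, while the node-DP error is $\Omega(n/\log n)$. ∎

## 6 Application

We take $\varepsilon$ constant, and all error bounds hold with constant probability.

**Synthetic graphs.** Eliáš, Kapralov, Kulkarni and Lee [4] give a polynomial-time $(\varepsilon_e,\delta_e)$-edge-DP mechanism that outputs a weighted graph. The expectation of its largest error over all cuts is $O(\sqrt{mn/\varepsilon_e}\,\log^2(n/\delta_e))$.

Run it inside TwinSwap. After the output is padded with isolated nodes, there is a bijection to $V$ under which every cut is correct to within
$$\tilde O\Bigl(\sqrt{mn\,(1+\operatorname{spr}_c(G))}+c\deg(G)\Bigr).$$
For growth exponent $d$, the choice $c=\lceil n^{2d/(2d+1)}\rceil$ gives error $\tilde O(n^{2-1/(2d+1)})$. No random model is assumed, and no geometric representation is needed.

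The gain also appears on sparse graphs. Join two points of a $\sqrt n\times\sqrt n$ grid when their $\ell_\infty$ distance is at most $R\le\sqrt n$, so the degrees are $\Delta=\Theta(R^2)$. Squares of $t\le\Delta$ grid points have $\operatorname{dist}$-diameter $O(\sqrt{t\Delta})$, which gives the third row of Table 1. With $t\approx\Delta^{1/5}$, the cut error is $\tilde O(m/\Delta^{1/5})$. Dividing the budget by the degree gives only a bound of at least $m$ in both examples.

**Many statistics.** Consider $k=\operatorname{poly}(n)$ label-free statistics, each of edge sensitivity 1 and unaffected by isolated nodes. With the Gaussian mechanism, TwinSwap answers all of them to within
$$\tilde O\bigl((1+\operatorname{spr}_c(G))\sqrt k+c\deg(G)\bigr).$$
For growth exponent $d$, this is $\tilde O(n\,k^{d/(2d+2)})$ at the best $c$. On dense interval or unit-disk graphs, the error falls from the $\tilde O(n\sqrt k)$ given by N2E to $\tilde O(nk^{1/3})$.

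**Limitations.** The gain requires giving up node names. On two disjoint large cliques $\operatorname{spr}_2=2$, yet an edge-DP mechanism that sees names can reveal which clique each node belongs to. There is also no gain for a single count such as the number of edges, where the deletions already cost about $\deg(G)$. Our logarithmic factors are large, so the results are asymptotic, and we report no experiments.

## 7 Future Work

Theorem 8 is tight for the worst class of each growth exponent, but not for every graph. Symmetries that move many nodes at once may permit exchanges that the spread does not detect, and the optimal divisor for an individual graph remains open. It is also open whether the framework has a pure-DP version, or an extension to hypergraphs, where one node can change many entries of another's neighborhood.
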